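# A Short Proof of Sign Consistency for the Differentially Private Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voting allows many data holders to select variables jointly while revealing little about their records. Liu, Tu, Mao and Chen introduced a private majority vote, DPVote, and established its sign consistency for general votes, sparse means and sparse linear regression. We give a simpler proof. Once the scores of the mechanism are written as ranks, the general theorem is a union bound, and each statistical model requires only an estimate for one vote of one machine. All rates and growth conditions of the original results are retained. We also close a gap in the original regression argument, and show by examples that several conditions used implicitly in the original proofs cannot be omitted.

## 1 Introduction

Sensitive data are often held by many parties and cannot be pooled. A basic task is then to decide which coordinates of a parameter are positive, negative or zero without exposing any one party.

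Suppose that $N$ independent observations are spread over machines $\mathcal H_1,\dots,\mathcal H_m$, with $n_j\asymp n$ observations on machine $j$. The target is $\operatorname{sgn}(\theta^*)\in\{-1,0,1\}^p$ for a sparse parameter $\theta^*$. Liu, Tu, Mao and Chen (2024), cited below as LTMC, study this problem under the following constraint.

**Definition 1** (Distributed group differential privacy). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DGDP if
$$\mathbb P\{\mathcal A(\mathbb X)\in U\}\le e^\epsilon\,\mathbb P\{\mathcal A(\mathbb X')\in U\}+\delta$$
for all measurable $U$ and all datasets $\mathbb X,\mathbb X'$ that differ on one machine only.

The main result of LTMC is the sign consistency of their mechanism DPVote. It has a general form (their Theorem 2), a form for the mean (Theorem 3), and a form for the Lasso (Theorem 4). We refer throughout to the arXiv version and keep its theorem numbers.

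Three things make the original proof long. First, the selection step is analyzed through an extremal table of votes and a Poisson approximation. Second, each model is treated twice, once for the non-private vote and once for the margin needed to survive the noise. Third, the Lasso analysis passes through a sup-norm error bound and an expansion whose remainder is carried through both treatments.

We start from the observation that every score in DPVote is a value of one rank function. Consequently the mechanism succeeds whenever each vote is too high with probability slightly below $1/2$, and too low with probability slightly below $1/2$. Our contributions are as follows.

- The general theorem is proved in one paragraph, with a smaller error probability and for any target sign vector. The non-private vote therefore never needs to be analyzed.
- Both models follow from one corollary and two lemmas, in place of the seven lemmas and two propositions in the appendix of LTMC.
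- The regression theorem is proved in the whole stated range $\tilde s=o(\sqrt{n/\log p})$, where $\tilde s$ is the number of selections. The original remainder bound does not cover this range (Remark 1).

The printed Theorems 3 and 4 omit some conditions on which their proofs rely. These are a threshold below the signal, a centered and nondegenerate noise, and bounded absolute row sums of the precision matrix. We state them explicitly. Section 6.4 shows that the printed statements are false without them.

### 1.1 Related Works

The mechanism, the theorems, and the use of diagonal dominance to control false Lasso signs are due to LTMC. We know of no other proof of their results. Voting on local penalized estimators appears earlier in Chen and Xie (2014). Fonseca and Nadler (2023) and Chang et al. (2026) analyze different, non-private voting rules built on debiased estimators.

On the privacy side, rank utilities are the usual way to compute quantiles with the exponential mechanism (McSherry and Talwar, 2007; Smith, 2011). Our union bound is the standard accuracy argument for noisy selection (Dwork and Roth, 2014). Our privacy accounting is that of Bun and Steinke (2016).

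On the statistical side, Minsker and Strawn (2017) combined normal approximation with concentration of counts to study medians of local estimators; see also Tu et al. (2021). LTMC use this idea and so do we. Our Lemma 1 is a variant of Lemma 1 of Minsker and Strawn. The median bias of least squares is studied by Kuchibhotla (2021).

Identity (6) below is the decomposition of the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Bellec (2018) identified $\sqrt{\log(p/k)/n}$ as the order of the critical Lasso penalty at sparsity $k$. We need a related fact for sub-Gaussian data and prove it directly by the Paley–Zygmund second moment method.

### 1.2 Paper Organization and Notations

Section 2 treats general votes, Section 3 the mean, and Section 4 linear regression. Section 5 concludes. The proofs and counterexamples are in the Appendix.

We write $|v|_r$ for the $\ell_r$ norm, $\|A\|_\infty$ for the largest absolute entry of a matrix, and $\|A\|_{L_\infty}$ for its largest absolute row sum. Let $S=\operatorname{supp}(\theta^*)$, $s=|S|$ and $\theta_{\min}=\min_{l\in S}|\theta^*_l|$. Positive constants $c,C$ do not depend on $m,n,p$. As in LTMC, limits are taken with $p\to\infty$. For $1\le\tilde s\le p$, put
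$$b=\frac{8\sqrt{2\tilde s\log(2/\delta)}}{\epsilon},\qquad a_N=3\Big(\sqrt{\frac{\log p}{m}}+\frac{b\log p}{m}\Big),\qquad r_N=\sqrt{\frac{\log p}{N}}+\frac{b\log p}{m\sqrt n}+\frac1n .$$
Thus $a_N/\sqrt n+1/n\asymp r_N$. In the usual regime, where $\epsilon$ is bounded and $\delta$ is bounded away from $1$, $r_N$ is the rate of LTMC up to a constant. The condition $a_N\to0$ is then their condition $\sqrt{\tilde s\log(1/\delta)}\log p/\epsilon=o(m)$.

## 2 A General Analysis of Majority Vote for Private Sign Recovery

In this section we rewrite DPVote in terms of ranks and state the results that need no statistical model.

### 2.1 The DPVote Procedure

Machine $j$ sends a vote $Q_{l,j}\in\{-1,0,1\}$ for each coordinate $l$. For $q\in\{-1,0,1\}$, define
$$f_l(q)=m-2\max\big(\#\{j:Q_{l,j}>q\},\ \#\{j:Q_{l,j}<q\}\big).\tag{1}$$
If $N_l^\pm$ counts the votes equal to $\pm1$, then $f_l(\pm1)=2N_l^\pm-m$ and $f_l(0)=m-2\max(N_l^+,N_l^-)$. These are exactly the utilities of LTMC. Their stability function equals $-f_l(0)$ in each of the three cases of its definition.

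When $q<q'$, every vote is above $q$ or below $q'$. Hence
$$f_l(q)+f_l(q')\le0\qquad\text{for }q\ne q'.\tag{2}$$
In this notation, Algorithms 1 and 2 of LTMC read as follows.

> **Algorithm 1** (DPVote). Start with $\tilde S=\emptyset$.
>
> 1. For $t=1,\dots,\tilde s$, add to $\tilde S$ the index $l\notin\tilde S$ that maximizes $-f_l(0)+g_{t,l}$. The $g_{t,l}$ are independent with density $e^{-|x|/b}/(2b)$.
> 2. For each $l\in\tilde S$, draw $\hat Q_l=q$ with probability proportional to $e^{f_l(q)/(2b)}$. Set $\hat Q_l=0$ for $l\notin\tilde S$.
>
> **Output:** the sign vector $\hat Q$.

### 2.2 Theory of the DPVote Method

We first record the privacy guarantee. It is not used in the consistency proofs.

**Theorem 1** (Differential privacy of DPVote). *If $0<\delta<1$ and $0<\epsilon\le5\log(2/\delta)$, then DPVote is $(\epsilon,\delta)$-DGDP.*

LTMC give no range for $\epsilon$, and we claim only this one. It contains every $\epsilon\le3$. The composition result they invoke (Dwork and Roth, 2014, Corollary 3.21) is stated for a total budget below $1$.

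**Theorem 2** (Sign consistency of DPVote). *Fix the votes. Let $q\in\{-1,0,1\}^p$ have at most $\tilde s$ nonzero entries, and suppose that $f_l(q_l)\ge M>0$ for all $l$. Then*
$$\mathbb P(\hat Q\ne q)\le3\tilde s\,p\,e^{-M/b}.$$

Theorem 2 of LTMC is the case where $q$ is the majority vote and $M=(\gamma+1)b\log p$. The bound is then at most $3p^{1-\gamma}$, compared with their $O(p^{2-\gamma})$. For random votes we obtain the criterion used in both models.

**Corollary 1.** *Suppose that the machines send independent vote vectors, and let $q\in\{-1,0,1\}^p$ be fixed with at most $\tilde s$ nonzero entries. If*
$$\mathbb P(Q_{l,j}>q_l)\le\tfrac12-a_N\quad\text{and}\quad\mathbb P(Q_{l,j}<q_l)\le\tfrac12-a_N\qquad\text{for all }l,j,\tag{3}$$
*then $\mathbb P(\hat Q\ne q)\le5/p$.*

## 3 Private Sign Selection for a Mean Vector

### 3.1 Votes from Local Means

The observations are i.i.d. copies of a vector $X$ with mean $\theta^*$. Machine $j$ computes its sample mean $\bar X_j$. It votes $Q_{l,j}=\operatorname{sgn}(\bar X_{j,l})$ if $|\bar X_{j,l}|>\lambda_N$, and $0$ otherwise.

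### 3.2 Theory for the Mean Vector

**Theorem 3** (Sign consistency for the mean vector). *Let $\max_l\mathbb E|X_l-\theta_l^*|^3\le C$, $\tilde s\ge s$ and $a_N\to0$. For a sufficiently large constant $C_1$, assume that*

*(a) $\mathbb E|X_l-\theta_l^*|^3\le C\operatorname{Var}(X_l)$ for all $l$;*

*(b) $C_1r_N\le\lambda_N\le\theta_{\min}-C_1r_N$.*

*Then $\mathbb P\{\hat Q=\operatorname{sgn}(\theta^*)\}\ge1-5/p$ for all large $N$. Without (a), the same holds with $n^{-2/3}$ in place of $1/n$ in $r_N$.*

In particular, $\lambda_N=C_1r_N$ works whenever $\theta_{\min}\ge2C_1r_N$, which is the signal condition of LTMC. Their restriction $p=O(n^{\gamma_0})$ is not needed.

The upper bound in (b) appears in their proof, though not in their statement. Condition (a) holds when the variances are bounded below. It also follows from a uniform bound on $\mathbb E|X_l-\theta_l^*|^3/\operatorname{Var}(X_l)^{3/2}$, which is what makes their Berry–Esseen constant uniform. Without (a), the term $n^{-2/3}$ cannot be improved (Example 1).

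## 4 Private Sign Selection for Linear Regression

### 4.1 Votes from Local Lasso Estimators

The observations are i.i.d. from $Y=X^{\rm T}\theta^*+z$. The noise $z$ is independent of $X$, with mean zero and variance $\sigma^2\ge c$. As in LTMC, we assume that
$$\sup_{|v|_2=1}\mathbb Ee^{c(v^{\rm T}X)^2}\le C,\qquad\mathbb Ee^{cz^2}\le C,$$
and that $\Sigma=\mathbb EXX^{\rm T}$ has eigenvalues in $[\rho,1/\rho]$ for a constant $\rho>0$. Write $\Omega=\Sigma^{-1}$, with rows $\omega_l^{\rm T}$ and entries $\omega_{l,h}$.

Machine $j$ sends $\operatorname{sgn}(\hat\theta_j)$, where
$$\hat\theta_j\in\operatorname*{argmin}_\theta\ \frac1{2n_j}\sum_{i\in\mathcal H_j}(Y_i-X_i^{\rm T}\theta)^2+\lambda_j|\theta|_1 .$$
The penalty is computed from the local data so that $\lambda_j\ge\lambda_N$ and $\hat\theta_j$ has at most $\tilde s$ nonzero entries. LTMC take the smallest such penalty. Our proof allows any choice.

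### 4.2 Theory for the Regression Parameter

**Theorem 4** (Sign consistency of DPVote Lasso). *Let $\tilde s\ge s$, and let $\|\Omega\|_{L_\infty}\le K$ for a constant $K$. Assume that*

*(a) $p=O(n^{\gamma_0})$ for a constant $\gamma_0$, $a_N\to0$, $\tilde s=o(\sqrt{n/\log p})$, and $\lambda_N=C_3r_N$ for a sufficiently large constant $C_3$;*

*(b) $\theta_{\min}\ge(K+1)\max_j\lambda_j$ with probability tending to one;*

*(c) $\sum_{h\ne l}|\omega_{l,h}|\le(1-\Delta_0)\omega_{l,l}$ for all $l\notin S$, for a constant $\Delta_0\in(0,1]$.*

*Then $\mathbb P\{\hat Q=\operatorname{sgn}(\theta^*)\}\to1$.*

Conditions (a) and (c) are those of LTMC. Their signal condition $\theta_{\min}\ge C_4(r_N+\max_j\lambda_j)$ implies (b) once $C_4\ge K+1$. Their proof also absorbs $\|\Omega\|_{L_\infty}$ into $C_4$, and Example 3 shows that some such dependence is unavoidable.

**Remark 1.** LTMC expand $\hat\theta_{j,l}$ with a remainder written as $o_{\mathbb P}(\log p/n)$, which they absorb into the penalty. Their preceding estimates bound this remainder only by a quantity containing $\tilde s\log p/n$, and under (a) this can be much larger than $\lambda_N$. We avoid the term in one of two ways. If $p$ is comparable to $\tilde s$, the sample covariance can be inverted exactly. If $p/\tilde s\to\infty$, the sparsity of $\hat\theta_j$ forces $\lambda_j$ to be so large that it dominates both the remainder and the noise.

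## 5 Conclusion

Sign consistency of DPVote follows from the rank inequality (2) and the single-vote condition (3). Two directions remain.

- **Other models.** Corollary 1 applies to any local estimator that satisfies (3), and the machines need not be identically distributed.
- **Weak regression signals.** If $\tilde s=p$, then $\lambda_j=\lambda_N$ is admissible and Theorem 4 reaches signals of order $r_N$. If $p/\tilde s\to\infty$, our proof shows that $\lambda_j\ge c\sqrt{\log(p/\tilde s)/n}$ with probability tending to one, so condition (b) is on the scale of a single machine. We do not know how far it can be relaxed in that regime.

## 6 Appendix

We use three classical facts.

- **Hoeffding (1963).** If $|V|\le d$, then $\mathbb Ee^{x(V-\mathbb EV)}\le e^{x^2d^2/2}$ for all real $x$. A sum of $m$ independent indicators exceeds its mean by $mx>0$ with probability at most $e^{-2mx^2}$.
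- **Berry–Esseen.** If $\xi=\sum_i\xi_i$ has independent centered terms and variance $\tau^2>0$, then $\sup_x|\mathbb P(\xi\le x\tau)-\Phi(x)|\le\tau^{-3}\sum_i\mathbb E|\xi_i|^3$. Here $\Phi$ is the standard normal distribution function. See Tyurin (2011) for a constant below $1$.
- **Bernstein.** If $\mathbb EV=0$ and $\mathbb Ee^{c|V|}\le C$, Taylor's formula gives
$$\log\mathbb Ee^{xV}=\tfrac12x^2\,\mathbb EV^2+O(|x|^3)\qquad(x\to0).\tag{4}$$
Hence the mean of $n$ independent copies exceeds $x$ in absolute value with probability at most $2e^{-c'nx^2}$ for $0<x\le c'$. The constants depend only on $c$ and $C$.

### 6.1 Proof of Results in Section 2.2

**Proof of Theorem 1.** Changing one machine moves each $f_l(q)$ by at most $2$. Let $L_i$ be the log-likelihood ratio, between the two datasets, of the outcome of step $i\le2\tilde s$ given the earlier outcomes.

In a selection step, an index that wins on one dataset also wins on the other once its noise is raised by $4$. Thus $|L_i|\le d_i:=4/b$. In a sign draw, each weight changes by a factor of at most $e^{1/b}$, so $|L_i|\le d_i:=2/b$.

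Conditionally on the past, $\mathbb Ee^{-L_i}=1$. Hoeffding's bound at $x=-1$ gives $\mathbb EL_i\le d_i^2/2$, and then $\mathbb Ee^{xL_i}\le e^{(x+x^2)d_i^2/2}$ for $x\ge0$. So $L=\sum_iL_i$ satisfies $\mathbb Ee^{xL}\le e^{(x+x^2)\nu}$, where
$$\nu=\frac{10\tilde s}{b^2}=\frac{5\epsilon^2}{64\log(2/\delta)}\le\frac{25}{64}\epsilon .$$
Markov's inequality gives $\mathbb P(L>\epsilon)\le e^{-(\epsilon-\nu)^2/(4\nu)}\le\delta$. Outside this event the likelihood ratio is at most $e^\epsilon$. ∎

**Proof of Theorem 2.** The score $-f_l(0)$ is at most $-M$ when $q_l=0$, and by (2) it is at least $M$ when $q_l\ne0$. Except with probability $\tilde sp\,e^{-M/b}$, all $|g_{t,l}|<M$, and then Step 1 selects the whole support of $q$ before any other index. By (2) again, each wrong sign in Step 2 has at most $e^{-M/b}$ times the weight of $q_l$. So the probability that one of the $\tilde s$ draws is wrong is at most $2\tilde s\,e^{-M/b}$. Adding the two bounds proves the theorem. ∎

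**Proof of Corollary 1.** Evaluate (1) at $q_1,\dots,q_p$. By (3) and Hoeffding's inequality, each of the $2p$ counts exceeds $m(1-a_N)/2$ with probability at most $e^{-ma_N^2/2}\le p^{-2}$. If none does, Theorem 2 applies with $M=ma_N\ge3b\log p$. The total error probability is at most $2/p+3/p$. ∎

### 6.2 Proof of Results in Section 3.2

**Lemma 1.** *Let $\xi=\sum_i\xi_i$ have independent centered terms and variance $\tau^2$. Put $\kappa=\tau^{-2}\sum_i\mathbb E|\xi_i|^3$, with $\kappa=0$ if $\tau=0$. If $0\le a\le1/6$ and $x>3a\tau+12\min(\kappa,\tau)$, then $\mathbb P(\pm\xi\ge x)\le\frac12-a$ for either sign.*

**Proof.** We may assume $\tau>0$. If $\kappa>\tau/6$, then $x>2\tau$, and Chebyshev's inequality gives the bound $1/4$. Otherwise $y=3(a+\kappa/\tau)$ satisfies $y\le1$ and $y\tau<x$. By concavity, $\Phi(y)\ge\frac12+\frac y3$ on $[0,1]$. The Berry–Esseen inequality therefore gives the bound $\frac12-\frac y3+\frac\kappa\tau=\frac12-a$. ∎

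**Proof of Theorem 3.** Let $q=\operatorname{sgn}(\theta^*)$ and $\xi=\bar X_{j,l}-\theta_l^*$. By (b), $Q_{l,j}>q_l$ implies $\xi\ge C_1r_N$, and $Q_{l,j}<q_l$ implies $-\xi\ge C_1r_N$. Here $\tau=O(n^{-1/2})$, and $\kappa=O(1/n)$ by (a). Lemma 1 with $a=a_N$ gives (3), so Corollary 1 applies. Without (a), use $\min(\kappa,\tau)\le(\kappa\tau^2)^{1/3}=O(n^{-2/3})$. ∎

### 6.3 Proof of Results in Section 4.2

Fix a machine and drop its index. We write $n$ for $n_j$, which affects only constants. Put
$$u=\hat\theta-\theta^*,\qquad\hat\Sigma=\frac1n\sum_iX_iX_i^{\rm T},\qquad W=\frac1n\sum_iX_iz_i,\qquad A=I-\Omega\hat\Sigma .$$
The optimality condition of the Lasso is
$$\hat\Sigma u=W-\lambda Z,\qquad|Z|_\infty\le1,\qquad Z_l=\operatorname{sgn}(\hat\theta_l)\ \text{ if }\hat\theta_l\ne0 .\tag{5}$$
Multiplying by $\Omega$ gives
$$D:=u+\lambda\Omega Z=\Omega W+Au .\tag{6}$$
Let $\Delta=\Delta_0\rho\in(0,1]$. As we shall see, a wrong vote forces $D_l$ beyond $\pm\Delta\lambda$, so the following estimate is all we need.

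**Lemma 2.** *In the setting of Theorem 4, for all large $N$, every machine, every $l$ and either sign, $\mathbb P(\pm D_l\ge\Delta\lambda)\le\frac12-a_N$.*

**Proof.** For each $N$, take the machine, coordinate and sign that maximize the probability. Each entry of $A$ is an average of centered products of two sub-Gaussian variables. By Bernstein's inequality and $p=O(n^{\gamma_0})$,
$$\|A\|_\infty\le\eta:=C\sqrt{(\log n)/n}\quad\text{with probability at least }1-1/n .\tag{7}$$
We have $\tilde s\eta\to0$. This follows from (a) when $p\ge n^{1/4}$, and from $\tilde s\le p$ otherwise. It is enough to prove the bound along some subsequence of any given subsequence, so we may assume that $p\eta\to0$ or that $p/\tilde s\to\infty$.

*Case 1: $p\eta\to0$.* Condition on a design that satisfies (7) and $\max_hn^{-1}\sum_i|X_{i,h}|^3\le C$. By Chebyshev's inequality, the excluded designs have probability $O(p/n)=o(n^{-1/2})$.

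Since $\|A\|_{L_\infty}\le p\eta$, the inverse $\hat\Sigma^{-1}=(I-A)^{-1}\Omega$ exists. Its $l$-th row $v^{\rm T}$ satisfies $|v-\omega_l|_1\le Kp\eta/(1-p\eta)\to0$. By (5), for large $N$,
$$|D_l-v^{\rm T}W|=\lambda\,|(\omega_l-v)^{\rm T}Z|\le\Delta\lambda/2 .$$
Thus $\pm D_l\ge\Delta\lambda$ implies $\pm v^{\rm T}W\ge\Delta\lambda_N/2$.

Given the design, $v^{\rm T}W=\sum_i(v^{\rm T}X_i)z_i/n$ has independent centered terms and variance $\tau^2=\sigma^2v_l/n\asymp1/n$. Minkowski's inequality gives $n^{-1}\sum_i|v^{\rm T}X_i|^3\le C|v|_1^3$, so $\kappa=O(1/n)$. Apply Lemma 1 with $a=a_N+n^{-1/2}$, where the second term pays for the excluded designs. The required threshold is $O(r_N)$, with a constant that does not depend on the subsequence. It is below $\Delta\lambda_N/2$ when $C_3$ is large.

*Case 2: $p/\tilde s\to\infty$.* We show that $D_l/\lambda\to0$ in probability, which suffices. The vector $\zeta=\sqrt n\,\Omega W$ is centered with covariance $\Gamma=\sigma^2\Omega$, whose eigenvalues lie in a fixed interval $[\alpha,\beta]\subset(0,\infty)$. Put $k=2\tilde s$ and $R=p/k$, and define $t>0$ by $e^{\beta t^2}=R^{1/4}$. Then $t\to\infty$ and $t^2=O(\log n)$. We claim that, with probability tending to one,
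$$\#\{h:\zeta_h\ge\alpha t/3\}>k\qquad\text{and}\qquad\max_{|T|=k}\sum_{h\in T}|\zeta_h|\le5\beta tk .\tag{8}$$

Assume (7) and (8), and choose $T\supseteq\operatorname{supp}(u)$ with $|T|=k$. By (6),
$$|\sqrt n\,u-\zeta|_\infty\le d:=\sqrt n\,(K\lambda+\eta|u|_1).$$
Since $u$ vanishes outside $T$, the first part of (8) gives $d\ge\alpha t/3$. The second part then gives $\sqrt n\,|u|_1\le5\beta tk+kd\le Ckd$. As $k\eta\to0$, the definition of $d$ yields $d\le2K\sqrt n\,\lambda$. Therefore
$$\sqrt n\,\lambda\ge\frac{\alpha t}{6K}\to\infty,\qquad|(Au)_l|\le\eta|u|_1=o(\lambda).$$
Because $\zeta_l$ has bounded variance, (6) shows that $D_l/\lambda\to0$ in probability.

It remains to prove (8). Apply (4) to $V=v^{\rm T}\Omega Xz$ at $x=t/\sqrt n$. Since $t^3/\sqrt n\to0$,
$$\mathbb Ee^{t\,v^{\rm T}\zeta}=(1+o(1))\,e^{t^2v^{\rm T}\Gamma v/2}\qquad\text{uniformly for }|v|_1\le2 .\tag{9}$$
By Jensen's inequality, every $T$ of size $k$ satisfies
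$$\exp\Big(\frac tk\sum_{h\in T}|\zeta_h|\Big)\le\frac1k\sum_{h=1}^p\big(e^{t\zeta_h}+e^{-t\zeta_h}\big).$$
The right side has mean $O(R^{9/8})$, so it is below $R^{5/4}=e^{5\beta t^2}$ with probability tending to one. This is the second part of (8).

For the first part, let $w_h=e^{t\zeta_h}/\mathbb Ee^{t\zeta_h}$ and $\bar w=p^{-1}\sum_hw_h$. By (9), convexity and $|\Gamma_{h,h'}|\le\beta$,
$$\mathbb Ew_hw_{h'}=(1+o(1))\,e^{t^2\Gamma_{h,h'}}\le(1+o(1))\big(1+R^{1/4}|\Gamma_{h,h'}|/\beta\big).$$
Each row of $\Gamma$ has $\ell_1$ norm at most $\beta\sqrt p$, and $R\le p$. Hence $\mathbb E\bar w^2\le1+o(1)$, while $\mathbb E\bar w=1$ and $\mathbb Ew_h^2=O(R^{1/4})$. So, with probability tending to one, $\bar w\ge5/6$ and $p^{-1}\sum_hw_h^2\le R^{1/2}$. For $J=\{h:w_h\ge1/2\}$, the Cauchy–Schwarz inequality then gives
$$\frac13\le\frac1p\sum_{h\in J}w_h\le\Big(\frac{|J|}p\,R^{1/2}\Big)^{1/2}.$$
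Thus $|J|\ge kR^{1/2}/9>k$. By (9), each $h\in J$ satisfies $t\zeta_h\ge\alpha t^2/2-O(1)\ge\alpha t^2/3$. ∎

**Proof of Theorem 4.** Let $q=\operatorname{sgn}(\theta^*)$. Consider a machine on which $\theta_{\min}\ge(K+1)\lambda$, and suppose that its $l$-th vote exceeds $q_l$.

- If $q_l=0$, then $u_l>0$ and $Z_l=1$. By (c), $D_l\ge\lambda\Delta_0\omega_{l,l}\ge\Delta\lambda$.
- If $q_l=-1$, then $u_l\ge\theta_{\min}$. Hence $D_l\ge\theta_{\min}-K\lambda\ge\Delta\lambda$.

In the same way, a vote below $q_l$ implies $-D_l\ge\Delta\lambda$.

Now replace the vote vector of machine $j$ by $q$ whenever $\theta_{\min}<(K+1)\lambda_j$. The modified vectors are independent, and they satisfy (3) by Lemma 2. By (b), with probability tending to one no vector is modified. Corollary 1 completes the proof. ∎

### 6.4 Counterexamples for the Conditions in Sections 3 and 4

These examples play no part in the proofs above. Theorem 3 clearly needs an upper bound on $\lambda_N$, since a threshold beyond the range of bounded data makes every vote zero.

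For the other conditions, take $\epsilon=1$, $\delta=1/2$, $n_j=n$, $m=n^2$ and $\tilde s=p=\lfloor\log n\rfloor$. Then $r_N\asymp1/n$ and $a_N=o(n^{-1/2})$, and the growth conditions of LTMC hold. Let $\lambda_N$ be any positive constant multiple of $r_N$. In regression, their rule gives $\lambda_j=\lambda_N$. In each example (3) holds for a wrong target $q$, so DPVote returns that target with probability tending to one. Below, $B$ is Bernoulli with mean $1/(4n)$.

**Example 1** (Degenerate coordinates). Let $\theta^*=0$, and let each coordinate of $X$ be distributed as $n^{1/3}(B-\mathbb EB)$. Its third absolute moment is at most $1/4$. Each local mean equals $-n^{-2/3}/4$ with probability at least $3/4$. Hence (3) holds with $q=(-1,\dots,-1)$, and indeed it does so for every $\lambda_N<n^{-2/3}/4$.

**Example 2** (Degenerate or uncentered noise). Let $\theta^*=0$. Let the first covariate equal $1$ and the others be independent uniform signs, so that $\Sigma=I$. Take $z=\sqrt{\log n}\,(B-\mathbb EB)$, for which $\mathbb Ee^{z^2}\le2$. With probability at least $3/4$, all local responses equal $-\mu$, where $\mu=\sqrt{\log n}/(4n)>\lambda_N$ for large $n$. Then $\hat\theta=(\lambda_N-\mu,0,\dots,0)$ satisfies (5), and it is the only solution on the event (7). Hence (3) holds with $q=(-1,0,\dots,0)$.

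With this design, adding a constant to $z$ has the same effect as changing $\theta_1^*$. So centering cannot be omitted either.

**Example 3** (Unbounded row sums). Let $X\sim\mathcal N(0,\Omega^{-1})$ and $z\sim\mathcal N(0,1)$. Let $\Omega$ have unit diagonal, entries $\omega_{1,h}=\omega_{h,1}=1/(2\sqrt{p-1})$ for $h\ge2$, and zeros elsewhere. Its eigenvalues lie in $[1/2,3/2]$. Take $\theta^*=(C'\lambda_N,1,\dots,1)$ with an arbitrarily large constant $C'$. Then the signal condition of LTMC holds and (c) is vacuous.

On the event (7) we have $\|\hat\Sigma^{-1}-\Omega\|_{L_\infty}\to0$ as in Case 1, and $u=\hat\Sigma^{-1}(W-\lambda_NZ)$. By Chebyshev's inequality, $\hat\theta_h>0$ for all $h\ge2$ except with probability $O(p/n)$. Let $v^{\rm T}$ be the first row of $\hat\Sigma^{-1}$. Outside the exceptional events, $\hat\theta_1\ge0$ implies
$$v^{\rm T}W\ge\big(\tfrac12\sqrt{p-1}-C'-2\big)\lambda_N\ge\lambda_N$$
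for large $n$. Given the design, $v^{\rm T}W$ is centered Gaussian with variance of order $1/n$. Therefore
$$\mathbb P(\hat\theta_1\ge0)\le\tfrac12-cn^{-1/2}+O(p/n)\le\tfrac12-a_N,$$
and (3) holds with $q=(-1,1,\dots,1)$.
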